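# Scale Invariant Bounds for the Perceptron Cycling Theorem with Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large the weights of the perceptron can become on a finite, non-separable data set. The perceptron cycling theorem says that they stay bounded in every order of presentation. For data in $\mathbb R^n$ with scale-invariant condition number $1/\delta$, the known bounds on the radius range from $\sqrt n/\delta$ to $(2/\delta)^{n-1}$. We show that no bound polynomial in $n$ and $1/\delta$ exists, and that the logarithm of the worst-case radius is $\Theta(\log n+n\log(1/\delta))$. Reading each update as a projection towards a normalized hyperplane, we construct a convex potential that improves the upper bound to $n\,\delta^{-(n-1)}$. We then prove that the exponent $n-1$ is optimal. Exponential growth occurs even for nearly orthonormal data and for indicator vectors of short intervals. The same bounds hold for normalized stochastic gradient descent on least squares, under every non-summable schedule of step sizes in $(0,1]$.

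## 1 INTRODUCTION

On separable data, the perceptron stops after a number of mistakes determined by the margin (Novikoff, 1962). On non-separable data it need never stop. The basic guarantee there is the cycling theorem: on a finite data set the weights remain bounded, however the examples are ordered and repeated (Minsky and Papert, 1969; Block and Levin, 1970). This theorem also underlies the $O(1/T)$ error rate of herding (Gelfand et al., 2010).

How large the bound has to be is an old question. Amaldi and Hauser (2005) gave an explicit estimate, which grows exponentially with the dimension. The sharpest results we know are due to Czerwiński et al. (2026), who study the same iteration as greedy vector balancing. Let $\delta$ be the least non-zero distance from a normalized example to the span of other examples. They prove an upper bound of $(2/\delta)^{n-1}$ and a lower bound of order $\sqrt n/\delta$. This leaves open whether the radius is polynomial or exponential.

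We approach the question through an idea that Madhavan and Makwana (2021) use for Monte Carlo value estimation. They divide every equation by the norm of its feature vector, so that an update becomes an average of projections onto hyperplanes. They then argue for boundedness from the finitely many intersection points of those hyperplanes, which depend neither on the feature norms nor on the sampling.

The perceptron fits this picture, and the picture suggests a polynomial answer. All the intersection points, and with them all weighted least-squares solutions, have norm at most $n/\delta$. The iterates, however, can travel much further.

**Illustrative example with intervals:** Let $n=3N+2$. For $j=1,\dots,N$, take the indicator vectors of the intervals $[3j-2,3j-1]$ and $[3j-2,3j+2]$, each with both labels. This data matrix is totally unimodular, has at most five non-zero entries per row, and has $\delta\ge1/\sqrt6$. Still, the perceptron can be led from zero to weights of norm at least $(4/3)^{N-1}/\sqrt6$ (Proposition 3.5).

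To obtain a valid upper bound, we use all the subspaces spanned by the normalized examples in place of the intersection points. Chains of these subspaces also produce the lower bounds.

### 1.1 Additional Related Work

Boundedness of successive projections onto finitely many hyperplanes is due to Aharoni et al. (1984). It was extended to affine subspaces by Meshulam (1996) and to polyhedra by Bauschke and Tung (2025). Güntürk and Thao (2019) bound the length of the path in the consistent case. Bergou et al. (2025) study where the randomized Kaczmarz iterates go on noisy systems.

Induction over spanned subspaces goes back to the first proofs of the cycling theorem. Czerwiński et al. (2026) use chains of such subspaces to build a convex absorbing set, and this is the closest precedent for our potential. The parameter $\delta$ comes from linear programming (Brunsch and Röglin, 2013). In our lower bounds, the choice of order replaces matrix entries by their absolute values. A similar effect is known for relaxation with delays (Chazan and Miranker, 1969), although our algorithms have no delays.

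### 1.2 Our Contributions

We determine the logarithm of the worst-case radius up to an absolute constant, for all $n$ and $\delta$. As $\delta\to0$, we determine it up to a factor $1+o(1)$, uniformly in $n$. The upper bound replaces the factor $2^{n-1}$ by at most $n$, and the lower bound moves from polynomial to exponential. We also show that $m$ random directions in $\mathbb R^n$ have polynomial radius when $n$ exceeds $m^2$, and that this threshold is correct up to logarithms.

#### 1.2.1 The Update Rule

Consider an equation $\langle\phi,w\rangle=V$, and put $u=\phi/\|\phi\|$ and $b=V/\|\phi\|$. The scale-invariant update is the relaxed projection

$$w'=w+\eta\,(b-\langle w,u\rangle)\,u,\qquad \eta\in[0,1].\tag{1}$$

We choose units so that $|b|\le1$. Labels are multiplied into the examples, so a data set is a finite set $X$ of non-zero vectors. We consider two learners, both started at $w_0=0$.

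- **Perceptron.** On being shown $x\in X$, it adds $x$ to $w$ if $\langle w,x\rangle\le0$. Otherwise it does nothing.
- **Kaczmarz learner.** On being shown $x\in X$ at time $k$, it applies (1) with $u=x/\|x\|$, $b=1$ and $\eta=\eta_k$. The schedule $\eta_k\in(0,1]$ is fixed in advance and satisfies $\sum_k\eta_k=\infty$.

If $\|x\|\le1$, a perceptron update is itself an instance of (1), with $b=1$ and $\eta=\|x\|/(1-\langle w,u\rangle)$. One upper bound therefore serves both learners.

#### 1.2.2 The RL Context

Take episodes of length one, with actions $x\in X$, unit-norm features $x$ and reward 1. Linear Monte Carlo and linear SARSA then both coincide with the Kaczmarz learner. Gordon (2000) showed that episodic SARSA converges to a bounded region, and Zhang et al. (2023) raise the question of its size. For a constant step size, Theorem 1(c) and Proposition 4.2 show that $\epsilon$-greedy iterates almost surely keep returning to norms exponentially larger than that of any policy's minimum-norm fixed point.

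## 2 NOTATION AND PRELIMINARIES

Norms are Euclidean and logarithms are natural. For a data set $X\subset\mathbb R^n$ of rank $r$, let $U=\{\pm x/\|x\|:x\in X\}$. A *flat* is a subspace spanned by a subset of $U$, and $\{0\}$ counts as a flat. We write $P_L$ for the orthogonal projection onto $L$. Define

$$\delta(X)=\min\{\operatorname{dist}(u,L): L\text{ a flat},\ u\in U\setminus L\}.$$

Let $\nu(X)$ be the least volume of a parallelepiped spanned by linearly independent members of $U$. Then $\nu(X)\ge\delta(X)^{r-1}$. Neither quantity changes when individual examples are rescaled.

Fix one of the two learners. Let $R(X)$ be the supremum of $\|w_k\|$ over all times and all sequences of examples from $X$. Let $R(n,\delta)$ be the supremum of $R(X)$ over data sets in the unit ball of $\mathbb R^n$ with $\delta(X)\ge\delta$.

The following fact gives the comparison with batch methods.

**Fact:** For any equations $\langle u_i,w\rangle=b_i$ with $u_i\in U$ and $|b_i|\le1$, and any positive weights, the minimum-norm weighted least-squares solution has norm at most $n/\delta(X)$.

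Indeed, for a system of full column rank, the weighted least-squares solution is a convex combination of the solutions of its non-singular square subsystems (Ben-Tal and Teboulle, 1990). Apply this inside the span of the rows. A square subsystem has solution $\sum_ib_iz_i$, where $\{z_i\}$ is the dual basis, and $\|z_i\|\le1/\delta(X)$.

## 3 MAIN BOUNDS AND THEIR ANALYSIS

**Theorem 1.** Let $n\ge2$ and $0<\delta\le1$. The following hold for both learners.

(a) $R(n,\delta)\le\min\{n,\,2/(1-\delta)\}\cdot\delta^{-(n-1)}$.

(b) If $\delta\le1/30$ and $D=\min\{n,\lceil\log(1/\delta)\rceil\}$, then $R(n,\delta)\ge\frac12\big(33\sqrt D\,\delta\big)^{-(n-1)}$.

(c) If $q\ge16$ is a power of two and $n\ge q$, there is a set $X\subset\mathbb R^n$, consisting of linearly independent unit vectors and their negatives, such that
$$\delta(X)^2\ge1-8/q\qquad\text{and}\qquad R(X)\ge2^{\lfloor n/q\rfloor}/\sqrt q .$$

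Consequently, with absolute constants,

$$\log R(n,\delta)=\Theta\big(\log n+n\log(1/\delta)\big).\tag{2}$$

Moreover, $\log R(n,\delta)\big/\big((n-1)\log(1/\delta)\big)\to1$ as $\delta\to0$, uniformly in $n$.

We begin with a more general form of part (a). It allows any starting point, as well as averaged updates.

### 3.1 Analysis of Boundedness

**Theorem 2.** Suppose each $w_{k+1}$ is a convex combination of points obtained from $w_k$ by (1), with arbitrary $u\in U$, $|b|\le1$ and $\eta\in[0,1]$. Then $\|w_k\|^2\le\|w_0\|^2+\rho^2$ for all $k$, where

$$\rho=\min\Big\{\frac{r}{\nu(X)},\ \frac{2\,\delta(X)^{-(r-1)}}{1-\delta(X)}\Big\}.$$

We attach a radius to every flat, by induction on dimension. Put $\rho_{\{0\}}=0$ and

$$\rho_M=\max\Big\{\frac{\rho_L+1}{\operatorname{dist}(u,L)}:\ L\text{ a flat},\ u\in U\setminus L,\ M=L+\mathbb Ru\Big\}.$$

Our potential is

$$\Psi(w)=\max_{L\text{ a flat}}\Psi_L(w),\qquad \Psi_L(w)=\|P_{L^\perp}w\|^2+\rho_L^2 .$$

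It is convex and continuous, and $\|w\|^2\le\Psi(w)\le\|w\|^2+\max_L\rho_L^2$.

**Proposition 3.1.** If $w'=w+\lambda u$ with $u\in U$, $\lambda>0$ and $\langle w',u\rangle\le1$, then $\Psi(w')\le\Psi(w)$.

*Proof.* By continuity in $\lambda$, we may assume $\langle w',u\rangle<1$. Choose a flat $L$ with $\Psi(w')=\Psi_L(w')$. It suffices to show that $\Psi_L(w')\le\Psi_L(w)$. If $u\in L$, the two sides are equal.

Otherwise write $u=P_Lu+\sigma e$, where $\sigma=\operatorname{dist}(u,L)$ and $e\perp L$ is a unit vector. Put $\tau=\|P_Lu\|=\sqrt{1-\sigma^2}$, $c=\langle w',e\rangle$ and $M=L+\mathbb Ru$. The maximality of $L$ gives two inequalities:

- From $\Psi_L(w')\ge\Psi_{\{0\}}(w')$, we get $\|P_Lw'\|\le\rho_L$.
- From $\Psi_L(w')\ge\Psi_M(w')$, we get $c^2\ge\rho_M^2-\rho_L^2$.

Since $\sigma\rho_M\ge\rho_L+1$, the second yields

$$\sigma^2c^2\ge(\rho_L+1)^2-\sigma^2\rho_L^2=\tau^2\rho_L^2+2\rho_L+1\ge(\tau\rho_L+1)^2 .$$

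If $c$ were positive, we would have $\langle w',u\rangle\ge\sigma c-\tau\rho_L\ge1$, a contradiction. Hence $c\le0$. Finally, $P_{L^\perp}w=P_{L^\perp}w'-\lambda\sigma e$, so

$$\Psi_L(w)=\Psi_L(w')-2\lambda\sigma c+\lambda^2\sigma^2\ge\Psi_L(w').\qquad\square$$

*Proof of Theorem 2.* Consider a step (1) with $w'\ne w$. Replacing $(u,b)$ by $(-u,-b)$ if needed, assume $b>\langle w,u\rangle$. The step is then a positive multiple of $u$, and $\langle w',u\rangle\le b\le1$. By Proposition 3.1 it does not increase $\Psi$. By convexity, neither does a convex combination of such steps. Therefore $\|w_k\|^2\le\Psi(w_0)\le\|w_0\|^2+\max_M\rho_M^2$.

It remains to bound $\rho_M$ for a flat $M$ of dimension $j$. Unrolling the definition gives independent vectors $u_1,\dots,u_j\in U$ such that

$$\rho_M=\sum_{i=1}^j\frac1{\sigma_i\sigma_{i+1}\cdots\sigma_j},\qquad\sigma_i=\operatorname{dist}\big(u_i,\operatorname{span}(u_1,\dots,u_{i-1})\big).$$

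Every term is at most $1/(\sigma_1\cdots\sigma_j)\le1/\nu(X)$, which gives the first bound. For the second, write $\delta=\delta(X)$ and use $\sigma_1=1$ and $\sigma_i\ge\delta$:

$$\rho_M\le\delta^{-(j-1)}+\sum_{i=1}^{j-1}\delta^{-i}\le\frac{2\,\delta^{-(j-1)}}{1-\delta}.\qquad\square$$

### 3.2 Lower Bounds using Forcing

Throughout this subsection $X=-X$. Both learners have the following property. If $\langle w,x\rangle\le0$, then showing $x$ finitely many times moves $w$ in the direction of $x$ by at least $\min\{\|x\|,1/2\}$. We call this a *push* by $x$.

For the perceptron, a push is one update. For the Kaczmarz learner, each presentation multiplies $1-\langle w,x/\|x\|\rangle$ by $1-\eta_k$. We repeat $x$ until this quantity is at most $1/2$, which happens because $\sum_k\eta_k=\infty$.

**Definition.** A flat $L$ *forces* a vector $v\in L$ to level $h\ge0$ if the following holds. After any finite history of examples from $X$, and for either sign, some finite sequence of examples from $X\cap L$ ends with $\pm\langle w,v\rangle\ge h$.

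Such a sequence leaves $P_{L^\perp}w$ unchanged. If $L$ forces $v$ to level $h$, then every flat containing $L$ forces $tv$ to level $|t|h$. If a unit vector is forced to level $h$, then $R(X)\ge h$.

**Proposition 3.2.**

(i) Let $L\subset M$ be flats. If $L$ forces $v$ to level $h$, and $M$ forces $v'\perp L$ to level $h'$, then $M$ forces $v+v'$ to level $h+h'$.

(ii) Let $x\in X\setminus L$ and $x^*=P_{L^\perp}x$. If $L$ forces $P_Lx$ to level $h$, then $L+\mathbb Rx$ forces $x^*$ to level $h$, and forces $x$ to level $2h$.

*Proof.* We treat the positive sign, as the other is symmetric.

For (i), force $v'$ first and $v$ second. The second phase does not change $\langle w,v'\rangle$.

For (ii), repeat the following round while $\langle w,x^*\rangle<h$. Use $L$ to reach $\langle w,P_Lx\rangle\le-h$, which leaves $\langle w,x^*\rangle$ unchanged. Now $\langle w,x\rangle<0$, so we may push by $x$. Each round raises $\langle w,x^*\rangle$ by at least a fixed positive amount, so the loop ends. The claim about $x$ follows from (i). $\square$

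The doubling in (ii) is the source of the exponential growth. Along a Gram–Schmidt basis, it takes the following form.

**Proposition 3.3.** Let $x_1,\dots,x_m\in X$ be independent, with orthonormal Gram–Schmidt vectors $e_1,\dots,e_m$. Put $\ell_{ji}=\langle x_j,e_i\rangle$ and $L_j=\operatorname{span}(x_1,\dots,x_j)$. Suppose $L_i$ forces $e_i$ to level $a_i$ for all $i\le j$. Then $L_j$ forces some unit vector to level $(a_1^2+\dots+a_j^2)^{1/2}$. If $j<m$, then $L_{j+1}$ forces $e_{j+1}$ to level

$$\frac1{\ell_{j+1,j+1}}\sum_{i\le j}|\ell_{j+1,i}|\,a_i .$$

*Proof.* By Proposition 3.2(i) and induction, $L_j$ forces $\sum_{i\le j}t_ie_i$ to level $\sum_{i\le j}|t_i|a_i$. Taking $t$ to be a unit vector proportional to $a$ gives the first claim. Taking $t_i=\ell_{j+1,i}$ and applying Proposition 3.2(ii) gives the second. $\square$

The recursion needs a positive level to start from.

**Proposition 3.4.** Let $x\in X$ and $L=\mathbb Rx$.

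(i) For the Kaczmarz learner, $L$ forces $x/\|x\|$ to level $1/2$.

(ii) For the perceptron, if $\beta>0$ and $\langle x,x'\rangle\in\beta\mathbb Z$ for all $x'\in X$, then $L$ forces $x$ to level $\beta$.

(iii) For the perceptron, if $\|x\|=1$ and $x/2\in X$, then $L$ forces $x$ to level $1/2$.

*Proof.* For (i), repeat $x$. For (ii), push by $x$ until $\langle w,x\rangle>0$, and note that this inner product always lies in $\beta\mathbb Z$. For (iii), push by $\pm x/2$ until $\langle w,x\rangle\in(-1/2,0]$, and then push by $x$. $\square$

We can now verify the example from the introduction.

**Proposition 3.5.** Let $p_j$ and $t_j$ be the indicator vectors of $\{3j-2,3j-1\}$ and $\{3j,3j+1,3j+2\}$, and let $X=\{\pm p_j,\ \pm(p_j+t_j):1\le j\le N\}$. Then $\delta(X)\ge1/\sqrt6$, and $R(X)\ge(4/3)^{N-1}/\sqrt6$ for both learners.

*Proof.* Among the $2N$ vectors $p_i$ and $p_i+t_i$, only $p_j+t_j$ uses coordinate $3j$. Its normalized distance from the span of the others is therefore at least $1/\sqrt5$. In the standard basis, with $e_0=0$, the vector $e_{3j-2}-e_{3j}-e_{3j-3}$ has inner product 1 with $p_j$ and is orthogonal to the others. The normalized distance of $p_j$ from their span is therefore at least $1/\sqrt6$.

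Let $L_j=\operatorname{span}(p_1,t_1,\dots,t_{j-1},p_j)$ and $M_j=L_j+\mathbb Rt_j$. Both are flats. By Proposition 3.4, $L_1$ forces $p_1$ to level $1/\sqrt2$.

Suppose $L_j$ forces $p_j$ to level $h$. Since $t_j\perp L_j$, Proposition 3.2(ii) with $x=p_j+t_j$ shows that $M_j$ forces $t_j$ to level $h$. For $j<N$ we also have $p_{j+1}\perp L_j$, so $P_{M_j}p_{j+1}=\frac23t_j$. A second application shows that $L_{j+1}$ forces $p_{j+1}$ to level $\frac43h$.

Thus $t_N$, which has norm $\sqrt3$, is forced to level $(4/3)^{N-1}/\sqrt2$. $\square$

**Remark 1.** A single mislabeled example is enough for the perceptron. With $X$ as above, the set $\{(x,1):x\in X\}$ is separable, and the perceptron makes at most six mistakes on it by Novikoff's bound. Now add the example $(0,-1)$. If $\langle w,x\rangle\le0$, then showing $(0,-1)$ followed by $(x,1)$ takes $(w,0)$ to $(w+x,0)$. Every run on $X$ is reproduced in this way.

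*Proof of Theorem 1.* Part (a) follows from Theorem 2. Parts (b) and (c) are proved in Appendix A. The limit as $\delta\to0$ follows from (a) and (b), and the upper bound in (2) follows from (a).

For the lower bound in (2), an orthonormal basis gives $R(n,\delta)\ge\sqrt n$. It remains to show $\log R(n,\delta)=\Omega(n\log(1/\delta))$ for $\delta<1$. Fix $\delta_0\le1/30$ such that $66\sqrt{1+\log(1/\delta)}\le\delta^{-1/2}$ for all $\delta\le\delta_0$. In that range, (b) gives $R(n,\delta)\ge\delta^{-(n-1)/2}$.

For $\delta_0<\delta<1$, let $q$ be the least power of two with $q\ge8/(1-\delta^2)$. Then $16\le q\le16/(1-\delta^2)$, and

$$\log(1/\delta)\le\frac{1-\delta^2}{\delta_0}\le\frac{16}{q\,\delta_0}.$$

If $n\ge q$, multiplying (c) by the bound $R(n,\delta)\ge\sqrt n$ gives $R(n,\delta)^2\ge2^{n/(2q)}$. If $n<q$, the same inequality follows from $R(n,\delta)^2\ge2$. Hence $\log R(n,\delta)\ge\frac{\delta_0\log2}{64}\,n\log(1/\delta)$. $\square$

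## 4 DISCUSSION ON THE ORDER OF EXAMPLES

Our lower bounds choose the order with care, so it is natural to ask what happens under sampling. With independent samples, the iterate at any fixed time is small in mean square.

**Proposition 4.1.** Run (1) from $w_0=0$, with deterministic $\eta_k\in[0,1]$ and i.i.d. pairs $(u_k,b_k)\in U\times[-1,1]$. Then $(\mathbb E\|w_k\|^2)^{1/2}\le4n^{3/2}/\delta(X)$ for all $k$.

The trajectory nevertheless keeps reaching the forced levels.

**Proposition 4.2.** Let $X$ consist of linearly independent vectors and their negatives. Consider the perceptron, or the Kaczmarz learner with a constant step size. Suppose some unit vector is forced to level $h$, and at every step each example has conditional probability at least $p>0$ of being shown. Then $\limsup_k\|w_k\|\ge h$ almost surely.

Both proofs are in Appendix B. Proposition 4.2 covers the data sets of Theorem 1(c) and Proposition 3.5. Almost sure bounds on the iterates must therefore be exponential even under uniform sampling.

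## 5 RANDOM DATA

Large radii are not confined to specially constructed examples.

**Theorem 3.** Let $m\ge3$ and $n\ge2m$. Let $u_1,\dots,u_m$ be independent and uniform on the unit sphere of $\mathbb R^n$, and put $X=\{\pm u_1,\dots,\pm u_m,\pm u_1/2\}$. With probability at least $1-m^{-2}-e^{-(m-1)/96}$, both learners satisfy

$$\frac1{2\sqrt m}\exp\Big(\frac{m-1}{100\sqrt n}\Big)\le R(X)\le m^2\exp\Big(\frac{m^2}{n}\Big).$$

The proof is in Appendix C. The radius is thus polynomial in $m$ when $n\ge m^2/\log m$, and superpolynomial when $n=o(m^2/\log^2m)$. The pair $\pm u_1/2$ serves only to start the recursion for the perceptron.

## 6 CONCLUSIONS AND DISCUSSION

We showed that the radius in the perceptron cycling theorem is exponential in the dimension, and that the optimal exponent of $1/\delta$ is $n-1$. A bound polynomial in $n$ holds for all data sets exactly when $1-\delta=O((\log n)/n)$. Weighted least squares on the same normalized equations always stays within $n/\delta$, so the growth comes from processing the equations sequentially.

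Three limitations should be noted. Parts (a) and (b) of Theorem 1 differ by a factor of order $\sqrt D$ in the base of the exponential. Theorem 3 locates the threshold for random data, but not the exact growth rate below it. Finally, the perceptron satisfies $\|w_k\|\le\sqrt k$ on data in the unit ball, so exponentially large weights require exponentially long runs.

# Appendices

## A CONSTRUCTIONS FOR THE LOWER BOUNDS

### A.1 The exponent $n-1$ is optimal

We prove Theorem 1(b). Put $\theta=6\delta\sqrt D$. Since $\delta\le1/30$, we have $D\ge2$ and $\theta\le6\delta\sqrt{1+\log(1/\delta)}\le1/2$.

Split an orthonormal basis of $\mathbb R^n$ into $B=\lceil n/D\rceil$ consecutive blocks, each of size $D$ except possibly the last. Denote the vectors of block $l$ by $f_l,s_{l,1},s_{l,2},\dots$. Define

$$g_1=f_1,\qquad g_l=(f_l+s_{l-1,D-1})/\sqrt2\quad(l\ge2).$$

For each $l$, the vectors $g_l,s_{l,1},s_{l,2},\dots$ are orthonormal. The data set, which lies in the unit ball, is

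$$X=\Big\{\pm g_l,\ \pm\tfrac12g_l,\ \pm\tfrac12(g_l+\theta s_{l,j}),\ \pm\tfrac12(g_l+s_{l,j})\ :\ \text{all }l,j\Big\}.$$

We first check its conditioning and then bound its radius.

**Proposition A.1.** $\delta(X)\ge\delta$.

*Proof.* Start with a single block, and drop the index $l$. Let $L$ be a flat of this block, and let $u\notin L$ be a normalized example from it. There are two cases.

If $g\in L$, then $L$ is spanned by $g$ and some of the $s_j$. Hence $\operatorname{dist}(u,L)\ge\theta/\sqrt{1+\theta^2}$.

If $g\notin L$, then $L$ is spanned by vectors $g+\kappa_js_j$ for $j$ in some set $J$, with a single $\kappa_j\in\{\theta,1\}$ for each $j$. The vector $z=g-\sum_{j\in J}s_j/\kappa_j$ is orthogonal to $L$, and $\|z\|\le\sqrt D/\theta$. The possible values of $|\langle u,z\rangle|$ are

$$1,\qquad\frac1{\sqrt{1+\theta^2}},\qquad\frac1{\sqrt2},\qquad\frac{1-\theta}{\sqrt{1+\theta^2}},\qquad\frac{1/\theta-1}{\sqrt2}.$$

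Each is at least $1/\sqrt5$. In both cases, therefore, $\operatorname{dist}(u,L)\ge\theta/\sqrt{5D}$.

Let $X_0$ be defined like $X$, with $f_l$ in place of $g_l$. Its blocks are mutually orthogonal, so $\delta(X_0)\ge\theta/\sqrt{5D}$. We have $X=AX_0$, where $A$ fixes every $s_{l,j}$ and maps $f_l$ to $g_l$. The singular values of $A$ belong to $\{1,(1\pm1/\sqrt2)^{1/2}\}$, so its condition number is at most $1+\sqrt2$. For any vector $x\neq0$ and subspace $L$,

$$\frac{\operatorname{dist}(Ax,AL)}{\|Ax\|}\ge\frac1{1+\sqrt2}\cdot\frac{\operatorname{dist}(x,L)}{\|x\|}.$$

Since $(1+\sqrt2)\sqrt5<6$, we obtain $\delta(X)\ge\theta/(6\sqrt D)=\delta$. $\square$

**Proposition A.2.** $R(X)\ge\frac12(33\sqrt D\,\delta)^{-(n-1)}$.

*Proof.* Every initial segment of the ordered basis spans a flat. We add the basis vectors one at a time. By Proposition 3.4, the first flat forces $g_1$ to level $1/2$.

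*Adding $s=s_{l,j}$.* Suppose the current flat $L$ forces $g=g_l$ to level $h$, and let $M=L+\mathbb Rs$. Proposition 3.2(ii) with $x=(g+\theta s)/2$ shows that $M$ forces $s$ to level $h/\theta$.

By Proposition 3.2(i), we can then reach $\langle w,g-s\rangle\ge h/\theta$. From there, push by $(g+s)/2$ until $\langle w,g+s\rangle>0$. These pushes are orthogonal to $g-s$, so adding the two inequalities gives $\langle w,g\rangle\ge h/(2\theta)$. The other sign is symmetric. Thus $M$ forces both $s$ and $g$ to level $h/(2\theta)$.

*Adding $f_{l+1}$.* Suppose $L$ forces $s_{l,D-1}$ to level $h$. Since $P_Lg_{l+1}=s_{l,D-1}/\sqrt2$, Proposition 3.2(ii) shows that the next flat forces $g_{l+1}$ to level $\sqrt2\,h\ge h$.

There are $n-B$ steps of the first kind, so $R(X)\ge\frac12(2\theta)^{-(n-B)}$. If $D=n$, then $B=1$. Otherwise $D\ge\log(1/\delta)$, which gives $(2\theta)^{1/D}\ge\delta^{1/D}\ge1/e$, and we also have $B-1\le(n-1)/D$. In both cases

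$$R(X)\ge\tfrac12(2e\theta)^{-(n-1)}.$$

The claim follows because $2e\theta=12e\sqrt D\,\delta$ and $12e<33$. $\square$

### A.2 Nearly orthonormal data

We prove Theorem 1(c). Let $H$ be a $q\times q$ Hadamard matrix, so that its entries are $\pm1$ and $H/\sqrt q$ is orthogonal. Put $N=\lfloor n/q\rfloor$ and $\alpha=\sqrt{1-4/q}$. Take orthonormal vectors $e_{l,i}$ for $l\le N$ and $i\le q$, and define the unit vectors

$$u_{1,i}=e_{1,i},\qquad u_{l,i}=\alpha\,e_{l,i}+\frac2q\sum_{j=1}^qH_{ij}\,e_{l-1,j}\quad(l\ge2).$$

Let $X=\{\pm u_{l,i}\}$.

**Proposition A.3.** $\delta(X)^2\ge1-8/q$, and some unit vector is forced to level $2^N/\sqrt q$.

*Proof.* Let $z$ be the dual basis vector of $u_{l,i}$, and let $z_k\in\mathbb R^q$ hold its coordinates in layer $k$. Then $z_k=0$ for $k<l$, $\|z_l\|\le1/\alpha$, and $z_k=-\frac2{q\alpha}Hz_{k-1}$ for $k>l$. Hence

$$\|z\|^2\le\frac1{\alpha^2}\sum_{k\ge0}\Big(\frac4{q\alpha^2}\Big)^k=\frac1{1-8/q}.$$

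The distance from $u_{l,i}$ to the span of the other basis vectors is $1/\|z\|$. This proves the first claim.

Now order the vectors layer by layer. Their Gram–Schmidt vectors are the $e_{l,i}$. Every inner product of an example with $e_{1,i}$ lies in $\frac2q\mathbb Z$. By Proposition 3.4, each $e_{1,i}$ is forced to level $2/q$, for both learners.

If every coordinate of layer $l-1$ is forced to level $a$, then Proposition 3.3 forces every coordinate of layer $l$ to level $\frac1\alpha\cdot q\cdot\frac2q\cdot a\ge2a$. The $q$ coordinates of the last layer therefore reach level $2^N/q$. The first claim of Proposition 3.3 completes the proof. $\square$

## B PROOFS FOR SAMPLED ORDERS

*Proof of Proposition 4.1.* We use the standard bias–variance decomposition (Bach and Moulines, 2013). Let $w^*$ be the minimum-norm solution of $\mathbb E[uu^\top]w=\mathbb E[bu]$. The Fact in Section 2, applied with targets $\mathbb E[b\mid u]$, gives $\|w^*\|\le n/\delta(X)$.

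Put $\varepsilon_k=b_k-\langle w^*,u_k\rangle$ and $Q_k=I-\eta_ku_ku_k^\top$. Then $\mathbb E[\varepsilon_ku_k]=0$ and $|\varepsilon_k|\le C:=1+n/\delta(X)$. Write $w_k-w^*=y_k+z_k$, where

$$y_0=-w^*,\quad y_{k+1}=Q_ky_k,\qquad z_0=0,\quad z_{k+1}=Q_kz_k+\eta_k\varepsilon_ku_k .$$

Since $\|Q_k\|\le1$, we have $\|y_k\|\le\|w^*\|$. The vector $z_k$ has mean zero and is independent of $(u_k,b_k)$. If $\mathbb E[z_kz_k^\top]\preceq C^2I$, it follows that

$$\mathbb E[z_{k+1}z_{k+1}^\top]\preceq C^2\,\mathbb E\big[Q_k^2+\eta_k^2u_ku_k^\top\big]=C^2\,\mathbb E\big[I-2\eta_k(1-\eta_k)u_ku_k^\top\big]\preceq C^2I .$$

By induction, $(\mathbb E\|w_k\|^2)^{1/2}\le2\|w^*\|+C\sqrt n\le4n^{3/2}/\delta(X)$. $\square$

*Proof of Proposition 4.2.* Fix $\epsilon>0$. We first find a number $T$ such that, from every reachable weight vector, some sequence of at most $T$ examples leads to norm at least $h-\epsilon$.

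The reachable set is bounded by Theorem 2, after rescaling $X$ if necessary. For the perceptron it lies in a lattice, so it is finite, and $T$ exists by the definition of forcing. For the Kaczmarz learner, choose a finite $\epsilon$-net of reachable points and a forcing sequence for each. Updates with a constant step size are non-expansive and do not depend on time. The sequence for a net point therefore works, up to $\epsilon$, for all points within $\epsilon$ of it.

In each successive window of $T$ steps, the norm thus reaches $h-\epsilon$ with conditional probability at least $p^T$. By the conditional Borel–Cantelli lemma, this happens infinitely often almost surely. Let $\epsilon\to0$ along a sequence. $\square$

## C PROOF FOR RANDOM DATA

We prove Theorem 3, using the notation of Proposition 3.3 for $u_1,\dots,u_m$. These vectors are almost surely linearly independent.

**Upper bound.** Deleting unit vectors from an independent set cannot decrease its volume, so $\nu(X)=\prod_j\ell_{jj}$. For $j\ge2$, the variables $\ell_{jj}^2$ are independent with distribution $\mathrm{Beta}\big(\frac{n-j+1}2,\frac{j-1}2\big)$. Since $j\le n/2$ and $n\ge6$,

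$$\mathbb E\,\ell_{jj}^{-2}=\frac{n-2}{n-j-1}\le1+\frac{3(j-1)}n .$$

Hence $\mathbb E\,\nu(X)^{-2}\le e^{3m^2/(2n)}$. By Markov's inequality, $1/\nu(X)\le m\,e^{m^2/n}$ with probability at least $1-m^{-2}$. Theorem 2 gives $R(X)\le m/\nu(X)$, as required.

**Lower bound.** Put $a_1=1/2$ and $a_j=\sum_{i<j}|\ell_{ji}|a_i$. Since $\ell_{jj}\le1$, Propositions 3.3 and 3.4 give $R(X)\ge\|a\|\ge S_m/\sqrt m$, where $S_j=a_1+\dots+a_j$.

Write $S_j=S_{j-1}(1+\xi_j)$. Given $u_1,\dots,u_{j-1}$, the variable $\xi_j$ is a fixed convex combination of absolute values of coordinates of a uniform unit vector. Such a coordinate $\ell$ has $\mathbb E\ell^2=1/n$ and $\mathbb E\ell^4\le3/n^2$, so Hölder's inequality gives $\mathbb E|\ell|\ge1/\sqrt{3n}$. Conditionally, then, $\mathbb E\xi_j\ge1/\sqrt{3n}$ and $\mathbb E\xi_j^2\le1/n$. The Paley–Zygmund inequality yields

$$\mathbb P\big(\xi_j\ge1/\sqrt{12n}\ \big|\ u_1,\dots,u_{j-1}\big)\ge1/12 .$$

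The number of indices $j\in\{2,\dots,m\}$ for which this event occurs stochastically dominates a $\mathrm{Binomial}(m-1,1/12)$ variable. By the Chernoff bound, it is at least $(m-1)/24$ with probability at least $1-e^{-(m-1)/96}$. In that case, using $\log(1+x)\ge0.9x$ for $0\le x\le0.2$,

$$S_m\ge\frac12\Big(1+\frac1{\sqrt{12n}}\Big)^{(m-1)/24}\ge\frac12\exp\Big(\frac{m-1}{100\sqrt n}\Big).\qquad\square$$
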